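\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\MST}{MST}

\title{How many updates can your MST ignore?\\
(Output-sensitive dynamic algorithms for cluster computing)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster of $k$ machines stores an $n$-vertex graph and maintains its minimum spanning tree (MST) while edges come and go. Gilbert and Li showed that $O(k)$ updates can be processed in $O(1)$ rounds, and that $k^{1+\epsilon}$ cannot. We show that this limit concerns the number $r$ of MST edges that change, rather than the number of updates.

For $k\ge n^{\delta}$, with $\delta>0$ fixed, we give a Monte Carlo algorithm that processes a batch of \emph{any size} in $O(1+r/k)$ rounds. It assumes the random vertex partition and adds $O((n\log k)/k)$ words per machine to the usual linear space. For every $k$, in linear space, a Las Vegas algorithm takes $O(1+r/k)$ expected rounds on a batch with any number of deletions and $O(k)$ additions \emph{at each machine}, so up to $\Theta(k^2)$ additions in all. Both algorithms assume an oblivious update sequence. For $k\ge 8$ and $r\le n^{1-\epsilon}$, we prove that $\Omega(r/k)$ rounds are necessary in the worst case. In the Massively Parallel Computation model with $S=\Theta(n^{\alpha})$ words per machine and linear total space, we process any batch deterministically in $O(1+r/S)$ rounds.
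\end{abstract}

\section{Introduction}

A batch of updates to a large graph has two sizes: the number $b$ of edges that it adds or deletes, and the number $r$ of edges by which it changes the minimum spanning tree. We always have $r\le 2b$, but $r$ can be far smaller. For example, suppose that the $m$ edge weights are independent and identically distributed, and that each update redraws the weight of a random edge. That edge is in the MST before or after the update with probability at most $2n/m$, so the expected value of $r$ is $O(bn/m)$.

Existing algorithms for clusters pay for $b$. In the $k$-machine model~\cite{KNPR}, each pair of machines exchanges $O(\log n)$ bits per round. Gilbert and Li~\cite{GL} maintain an exact MST in this model at a rate of $O(k)$ updates per $O(1)$ rounds, which is the rate at which updates can be broadcast. They also prove that $k^{1+\epsilon}$ updates cannot always be handled in $O(1)$ rounds.

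The batches in that lower bound change the MST heavily. Can a cluster pay only for $r$? The difficulty is that no machine has room for the whole tree, so a machine cannot tell on its own which of its updates matter.

Our main result (Theorem~\ref{thm:any}) is that it can when $k\ge n^\delta$. Under the random vertex partition and oblivious updates, every batch is processed in $O(1+r/k)$ rounds with high probability. A batch may replace $\Theta(n^2)$ edges, and it still takes $O(1)$ rounds if the MST changes in $O(k)$ places. The algorithm uses $O((n\log k)/k)$ extra words per machine, which is within the space bound of~\cite{GL} once the average degree is $\Omega(\log k)$. For $\log^{16}n\le k<n^\delta$ it loses a factor of $\log n/\log k$ in time.

A second algorithm (Theorem~\ref{thm:batch}) works for every $k$ and every partition, and needs no extra space. It takes $O(1+(\lambda+r)/k)$ expected rounds, where $\lambda$ is the largest number of additions arriving at one machine. It thus handles any $O(k)$ updates in $O(1)$ rounds, as in~\cite{GL}. It also handles $\Theta(k^2)$ evenly spread additions, together with any number of deletions, when $r=O(k)$.

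Both algorithms rest on one structural observation. However many candidate edges could improve the tree, if only $s$ of them finally enter, their endpoints can be moved onto $O(s)$ vertices without affecting the outcome. We show how to find these vertices before knowing which edges enter. For batches of unbounded size, we also reduce the question of whether an edge matters to an equality test between two machines. Many such tests can be carried out with few bits.

Finally, we prove that $\Omega(r/k)$ rounds are necessary for $k\ge8$ and $r\le n^{1-\epsilon}$, even when the batch has only $r/2$ updates (Theorem~\ref{thm:lower}). So no speed-up over~\cite{GL} is possible as a function of $b$ alone, and the gap between $k$ and $k^{1+\epsilon}$ left there is closed in this range. The upper bound has a deterministic counterpart in the MPC model (Theorem~\ref{thm:mpc}).

\section{Background and Related Work}

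Italiano et al.~\cite{ILMP} began the study of dynamic graphs in the Massively Parallel Computation (MPC) model~\cite{KSV}, and Dhulipala et al.~\cite{DDK} treated connectivity under batches. For the exact MST, Gilbert and Li~\cite{GL} and, independently, Nowicki and Onak~\cite{NO} process $\Theta(S)$ updates in $O(1)$ rounds on machines of size $S$. The randomized subroutine in both can now be replaced by Nowicki's deterministic MST algorithm~\cite{Now}. Nowicki and Onak also observe that handling $S^{1+\epsilon}$ arbitrary updates in $O(1)$ rounds would refute the 2-cycle conjecture. Their hard batches, too, have large $r$.

Tseng et al.~\cite{TDS} maintain an MST in parallel with polylogarithmic amortized work per update and polylogarithmic span. Meierhans et al.~\cite{MPY} obtain polylogarithmic worst-case time sequentially. These bounds charge for every update. Pandurangan et al.~\cite{PRS} compute an MST from scratch in $\tilde O(n/k^2)$ rounds, provided each MST edge need only be known to some machine. Gilbert and Li ask whether that weaker requirement allows $k^2$ updates in $O(1)$ rounds. We reach that rate without weakening the output, but only when $r=O(k)$. We do not settle their question for arbitrary batches.

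The case $r=0$ resembles MST verification. Coy et al.~\cite{CCMM} solve it in MPC, without preprocessing, in a number of rounds logarithmic in the diameter of the tree. Charging for the size of a repair goes back at least to Kutten and Peleg~\cite{KP}.

We borrow several tools. Compressed trees appear in~\cite{GL,NO,ABT}. The use of Euler tours for deletions in Section~\ref{sec:batch} is from~\cite{ILMP,GL}. Our tree pieces are the clusters of~\cite{Fre,AHLT}, and our vertex lists are a form of the path-maximum labels of~\cite{KK}. The sampling lemma is that of Karger, Klein and Tarjan~\cite{KKT}, with a Bor\r{u}vka-style analysis under limited independence as in~\cite{PR,PS}. The work closest to Section~\ref{sec:any} is by Pemmaraju and Sardeshmukh~\cite{PS}, who combine repeated sampling with sketches in a static congested clique algorithm. They gather the entire forest at single nodes, which our time and space bounds rule out.

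\section{Models and Problems}

\subsection*{$k$-Machine Model}

\textbf{Graph distribution:} The vertex set is $V=\{1,\dots,n\}$, and $2\le k\le n$. Each vertex has a \emph{home} machine, which knows its edges and the homes of its neighbours. In the \emph{random vertex partition}, the homes are independent and uniform.

\noindent\textbf{Communication:} A \emph{word} has $\Theta(\log n)$ bits, and a weight occupies $O(1)$ words. In one round, each machine may send one word to each other machine. Local computation is free.

\noindent\textbf{Space restrictions:} Space is the number of words that a machine keeps between rounds. Let $\mu\ge n/k$ be the largest number of vertices and edges at one machine, before or after the current batch. \emph{Linear space} means $O(\mu+k)$ words per machine. This is the budget of~\cite{GL}, where a machine's share of the input is written $m/k+\Delta$.

\subsection*{MPC Model}

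Each machine has $O(S)$ words, where $S=\Theta(n^\alpha)$ for a constant $0<\alpha<1$, and sends and receives $O(S)$ words per round. The total space is linear in the combined size of the graph and the batch.

\subsection*{MST and Dynamic MST}

Ties between weights are broken by endpoints, so all weights $w(e)$ are distinct. A \emph{batch} is a set of edge additions and deletions, each shown only to the homes of its endpoints. A change of weight deletes one edge and adds another. After each batch, every machine must know which of its edges are in the minimum spanning forest. If this forest changes from $F$ to $F'$, we put $r=|F\mathbin{\triangle}F'|$. The algorithm is not told $r$.

The update sequence is \emph{oblivious}: it is independent of the algorithm's coins and of the partition. The phrase \emph{with high probability} (w.h.p.) means with probability $1-n^{-c}$, for any desired constant $c$.

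To avoid disconnected graphs, we add a root $0$ and a \emph{dummy} edge $\{0,v\}$ for each $v\in V$, stored at the home of $v$. Dummy edges are heavier than all real edges and are ordered by $v$. The MST of the enlarged graph consists of $F$ and the dummy edge to the least vertex of each component. Removing an edge from a forest, or adding one, changes this set of least vertices by one element. Hence the old and new trees differ in at most $2r$ edges, and at most $r$ edges enter.

\section{Preliminaries}

\subsection*{Routing, Sorting and Static MST}

We use two deterministic results on the congested clique with $N$ nodes.

\begin{theorem}[Lenzen~\cite{Len}]
In $O(1)$ rounds one can deliver any set of words in which each node is the source and destination of $O(N)$ words. In $O(1)$ rounds one can also sort $O(N)$ keys per node.
\end{theorem}

\begin{theorem}[Nowicki~{\cite[Theorem 2.1 and Corollary 2.4]{Now}}]\label{thm:now}
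The MST of a graph with $N$ vertices and $M$ edges can be found in $O(1)$ rounds of the congested clique. It can also be found in $O(1)$ MPC rounds with $O(N)$ words per machine and $O(M)$ words in total.
\end{theorem}

Thus $k$ machines can find the MST of a multigraph on $O(k)$ vertices in $O(1)$ rounds if each holds $O(k)$ edges. They sort to discard parallel edges, and then each simulates $O(1)$ nodes.

\begin{lemma}
For $k\le M\le n^{O(1)}$, each of the following takes $O(M/k)$ rounds: routing, when each machine sends and receives at most $M$ words; sorting $M$ keys per machine; and broadcasting $M$ words in total, $k$ at a time.
\end{lemma}
\begin{proof}
To route, divide the traffic of each pair evenly into $\lceil M/k\rceil$ parts. In each part a machine sends and receives at most $2k$ words. To sort, simulate a clique of $N=k\lceil\sqrt{M/k}\rceil$ nodes with $N$ keys each; one simulated round costs $(N/k)^2$ rounds. To broadcast, as in~\cite{GL}, number the words and send the $j$th to machine $j\bmod k$, which forwards it to everyone.
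\end{proof}

\subsection*{A Shared Table}

All hash functions are $\Theta(\log n)$-wise independent. Each is a random polynomial whose $O(\log n)$ coefficients are broadcast.

\begin{lemma}\label{lem:conc}
Let $Y$ be a sum of $t$-wise independent variables with values in $[0,d]$. Then $\mathbb E[Y^t]\le(\mathbb EY+td)^t$. For a suitable $t=\Theta(\log n)$, w.h.p.\ $Y=O(\mathbb EY+d\log n)$. If in addition $d=1$ and $\mathbb EY\ge 8t$, then w.h.p.\ $Y>0$.
\end{lemma}
\begin{proof}
Expand $Y^t$ and bound each repeated factor by $d$. Each of the $t$ indices then contributes at most $\mathbb EY$ as a new index and at most $td$ as a repeated one. Markov's inequality gives the second claim. The third follows from the bound $\Pr[Y=0]\le 8\big((t\,\mathbb EY+t^2)/(\mathbb EY)^2\big)^{t/2}$, valid for even $t\ge4$~\cite{BR}.
\end{proof}

We simulate a shared memory by hashing, as in~\cite{KU}. In one \emph{access}, every machine reads, writes or erases $O(k)$ cells.

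\begin{lemma}\label{lem:table}
A table of $O(n)$ cells, with keys and contents of $O(1)$ words, can be kept in $O(n/k+k)$ words per machine w.h.p. An access takes $O(1)$ rounds in expectation, and w.h.p.\ if $k\ge\log n$. The keys must be independent of the table's hash function.
\end{lemma}
\begin{proof}
Hash each key to a machine. The space bound follows from Lemma~\ref{lem:conc}. For an access, sort the requests by key, and let each machine forward one copy of each request it holds. At most $k$ duplicates survive. The number $Y_i$ of distinct requested keys hashed to machine $i$ has mean $O(k)$, so it is $O(k+\log n)$ w.h.p. With $t=\lceil\log k\rceil$ we also have $\mathbb E\max_iY_i\le(\sum_i\mathbb E[Y_i^t])^{1/t}=O(k)$. Answers return along the same routes.
\end{proof}

In Sections~\ref{sec:tree} and~\ref{sec:batch}, the table is the only source of randomness, and its hash function affects only where cells are stored. All bounds in those sections hold in the sense of Lemma~\ref{lem:table}.

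\section{Dynamic MST: $k$ Changes at a Time}\label{sec:tree}

Let $T$ be a spanning tree on $V\cup\{0\}$. For a vertex set $Z$, the \emph{compressed tree} $T[Z]$ is obtained from the smallest subtree containing $Z\cup\{0\}$. Each maximal path in that subtree whose inner vertices have degree two and lie outside $Z\cup\{0\}$ becomes one edge, which stands for the heaviest edge of the path. The result has $O(|Z|+1)$ vertices. This section proves the following.

\begin{theorem}\label{thm:tree}
For $1\le z\le k$, the tree $T$ can be stored in $O(n/z+k)$ words per machine so as to support these operations.
\begin{enumerate}
\item \textsc{Compress}: given a set $Z$ of $O(k)$ vertices, make $T[Z]$ known to all machines in $O(1)$ rounds.
\item \textsc{Exchange}: remove $O(k)$ given edges and add as many, producing another spanning tree, in $O(1)$ rounds.
\item \textsc{Absorb}: given a set $X$ of non-tree edges, at most $\lambda$ at each machine, replace $T$ by $\MST(T\cup X)$. If $s$ edges enter, this takes $O(1+(\lambda+s)/k)$ rounds and $O(\lambda)$ additional space.
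\end{enumerate}
Every machine sees every change to $T$. The structure for the star of dummy edges is built in $O(n/k)$ rounds.
\end{theorem}

All arbitrary choices below are resolved by vertex identifiers and weights. The trees and decompositions that arise therefore do not depend on which machines hold the arguments of an operation.

\subsection{Sides}

Let $C(u,w)$ be the component of $u$ in the forest of edges of $T$ lighter than $w$. These sets are nested:
\begin{equation}\label{eq:nest}
\text{if } w\le w' \text{ and } C(u,w)\cap C(u',w')\neq\emptyset, \text{ then } C(u,w)\subseteq C(u',w').
\end{equation}
A non-tree edge $e=\{u,v\}$ is \emph{light} if $C(u,w(e))\ne C(v,w(e))$. These two disjoint sets are then its \emph{sides}. A non-tree edge that is not light is the heaviest edge of a cycle, and can be ignored.

\begin{lemma}\label{lem:disjoint}
If a set $X$ of light edges has $j$ pairwise disjoint sides, then at least $j/2$ edges of $X$ belong to $\MST(T\cup X)$.
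\end{lemma}
\begin{proof}
Let $C$ be a side of $e$. The edge $e$ leaves $C$, and every edge of $T$ leaving $C$ is heavier than $e$. So the lightest edge of $T\cup X$ leaving $C$ lies in $X$, and it belongs to the MST. One edge leaves at most two of the $j$ disjoint sets.
\end{proof}

\begin{lemma}\label{lem:slide}
Let $X$ be a set of light edges. Obtain $X^*$ by moving each endpoint of each edge to any vertex of the same side, keeping the weight. Let $Z$ contain all the new endpoints. The edges omitted from $\MST(T\cup X)$ are exactly those represented by the edges omitted from $\MST(T[Z]\cup X^*)$.
\end{lemma}
\begin{proof}
The old and new positions of an endpoint of $e$ are joined by tree edges lighter than $e$. So, for every $w$, the edges lighter than $w$ form the same components in $T\cup X$ as in $T\cup X^*$. An edge is omitted exactly when lighter edges connect its endpoints. The two graphs therefore omit corresponding edges.

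A cycle of $T\cup X^*$ uses no tree edge outside the subtree spanned by $Z$, and it uses each compressed path entirely or not at all. So its cycles correspond to those of $T[Z]\cup X^*$, with the same heaviest edges.
\end{proof}

\subsection{Data structures}

We partition the edges of $T$ into connected \emph{pieces} of at most $z$ edges, and mark some vertices as \emph{portals}. The root is a portal, every vertex in two or more pieces is a portal, and every piece contains one or two portals. We keep the number of pieces at most $16n/z+2$.

Every machine stores the \emph{directory}. For each piece it lists a name, the size, the portals, and the heaviest edge between the portals if there are two. The pieces with two portals are the edges of a weighted tree on the portals, which we call the \emph{skeleton}. A path in $T$ between portals is a concatenation of the paths represented by skeleton edges. The directory therefore determines $T[Z]$ for any set $Z$ of portals. It also determines the portals in $C(a,w)$ for any portal $a$.

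For a non-portal $u$, let $a(u)$ be a portal of its piece that minimizes the largest weight on the path from $u$, and let $x(u)$ be that weight. For a portal, put $a(u)=u$ and $x(u)=-\infty$. If $x(u)<w$, then $C(u,w)$ contains $a(u)$, and we call it \emph{outer}. Otherwise $C(u,w)$ contains no portal and lies in the piece of $u$, and we call it \emph{inner}.

The shared table holds:
\begin{enumerate}
\item For each piece, its edges and a structure of linear size that returns the heaviest edge between two of its vertices in $O(1)$ probes. A Cartesian tree with constant-time lowest common ancestor queries does this~\cite{DLW}.
\item For each non-portal $u$, a \emph{label} giving its piece, its index in that piece, $a(u)$ and $x(u)$.
\end{enumerate}

\begin{lemma}\label{lem:test}
In $O(1)$ rounds, every machine can test $O(k)$ edges for being light.
\end{lemma}
\begin{proof}
For $e=\{u,v\}$, read both labels and consider $C(u,w(e))$ and $C(v,w(e))$. If both are outer, compare them in the skeleton. If exactly one is outer, or they are inner in different pieces, they differ. Otherwise query the common piece, using $O(1)$ accesses.
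\end{proof}

\subsection{Maintaining the data structures}

To \emph{expose} a non-portal $v$, take its piece, with portals $a$ and $b$ (possibly equal). Let $c$ be the vertex common to the three paths among $a,b,v$, and make $v$ and $c$ portals. Each of $a,b,v$ that differs from $c$ lies in its own branch at $c$. These branches become pieces, and the remaining branches are attached to one of them. This gives at most three pieces, each with two portals.

To keep the number of pieces down, we merge. Form a tree $H$ from the skeleton by attaching a new leaf for each piece with one portal, so that the edges of $H$ are the pieces. Call a piece \emph{small} if it has at most $z/2$ edges, and \emph{big} otherwise. Two small pieces meeting at a node $y$ may be merged in two cases:
\begin{itemize}
\item One of them has at its other end a leaf of $H$ other than $0$. That leaf ceases to be a portal, if it was one.
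\item The node $y\ne0$ has degree two in $H$. Then $y$ ceases to be a portal.
\end{itemize}
Either case gives a valid decomposition, whose directory can be computed from the old directory.

\begin{lemma}\label{lem:merge}
If no merge is possible, there are at most $16n/z+2$ pieces.
\end{lemma}
\begin{proof}
Assume there are at least two pieces, of which $B\le 2n/z$ are big. Each node of degree two, other than $0$, is an end of a big piece. So there are at most $2B+1$ nodes of degree two. If a small piece ends in a leaf other than $0$, all other pieces at its other end are big. So there are at most $2B$ such leaves, and at most $3B+1$ leaves in all. A tree has fewer branching nodes than leaves. Hence $H$ has at most $8B+3$ nodes.
\end{proof}

\begin{lemma}
\textsc{Compress} and \textsc{Exchange} take $O(1)$ rounds.
\end{lemma}
\begin{proof}
For \textsc{Compress}, broadcast $Z$ and its labels. Assign the $O(k)$ pieces containing its non-portals to the machines, $O(1)$ to each. Each machine reads its pieces and exposes the vertices of $Z$ in a scratch copy. It then broadcasts the resulting directory entries, of which there are $O(k)$ in total. Everyone can now compute $T[Z]$.

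For \textsc{Exchange}, broadcast the edges and expose their endpoints in the same way, also assigning the pieces that contain removed edges. A removed edge now joins the two portals of its piece, so deleting it leaves at most two nonempty pieces, with one portal each. Each added edge becomes a piece. Write the resulting edge lists to the table and broadcast their directory entries.

The number of pieces has grown by $O(k)$. By Lemma~\ref{lem:merge}, $O(k)$ merges restore the bound, and all machines compute the same merges from the directory. Only $O(k)$ of the final pieces result from exposing, deleting, adding or merging. Assign $O(1)$ of them to each machine. It reads their $O(z)$ edges and writes their new structures and labels. Obsolete cells are erased. All of this takes $O(1)$ accesses.
\end{proof}

\subsection{Updates}

We now implement \textsc{Absorb}. Sort $X$ by weight and send the edge of rank $j$ to machine $j\bmod k$, in $O(1+\lambda/k)$ rounds. Then repeat the following until all of $X$ is processed.

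\begin{enumerate}
\item Let the \emph{window} $W$ be the $k^2$ lightest unprocessed edges, or all of them if fewer remain. Find its light edges by Lemma~\ref{lem:test}. Order their sides by the weight of the edge, and then by the endpoint defining the side.
\item Find the first inner side in each piece. If more than $k$ pieces have one, take the $k$th of these sides, and drop from $W$ all edges heavier than its edge.
\item For each remaining side $C$, find a side of the same kind (inner or outer) that is contained in $C$ and comes no later than $C$. Call it the \emph{leader} of $C$. Distinct leaders of the same kind must be disjoint.
\item If there are more than $2k$ leaders, take the $2k$th, and drop from $W$ all edges heavier than its edge.
\item Move each endpoint of each light edge of $W$ to the endpoint that defines the leader of its side. This gives edges $X^*$ on a set $Z$ of at most $2k+1$ vertices. Call \textsc{Compress}, compute $\MST(T[Z]\cup X^*)$, and apply the resulting $O(k)$ changes by \textsc{Exchange}. The edges still in $W$ are now processed.
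\end{enumerate}

Steps 2 and 4 take a constant number of sorts, and Step 5 uses Theorem~\ref{thm:now}. It remains to implement Step 3.

\begin{lemma}\label{lem:leader}
The leaders can be found in $O(1)$ rounds.
\end{lemma}
\begin{proof}
By~\eqref{eq:nest}, the vertices of any weighted tree can be ordered so that every component below every weight is an interval. Fix such an order for the skeleton and for each piece, and place these orders end to end. Represent an outer side by its interval of portals, and an inner side by its interval in its piece. By~\eqref{eq:nest}, two sides of the same kind meet exactly when their intervals meet. If one contains the other, the same is true of their intervals.

Outer intervals are computed locally. After Step 2, at most $k+1$ pieces contain inner sides. Add $k$ padding records for each of these pieces, and sort them with the inner sides by piece. Each machine now holds $O(k)$ records from $O(1)$ pieces. It reads those pieces and computes the intervals.

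Define the leader of $C$ to be the first side $C'$ whose interval has its left end in the interval of $C$. Then $C'$ comes no later than $C$ and meets $C$, so $C'\subseteq C$. Suppose an earlier side $C''$ of the same kind met $C'$. Then $C''\subseteq C'\subseteq C$, contradicting the choice of $C'$. So distinct leaders of the same kind are disjoint.

Finding the leaders is a batch of $O(k^2)$ range-minimum queries. Sort the left ends together with two markers for each query, one just before its interval and one just after. Every machine broadcasts the first side among the left ends it holds. The holder of a marker returns its own machine index, and the first side among its left ends that lie in the query interval. These two replies, and the broadcasts of the machines in between, determine the leader.
\end{proof}

By Lemma~\ref{lem:slide}, each iteration replaces $T$ by $\MST(T\cup W)$. The processed edges always form a prefix of $X$ in weight order, and whether an edge is in the MST depends only on lighter edges. So an edge that enters never leaves during this call.

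If Step 2 or Step 4 shortens the window, the final window has at least $k$ pairwise disjoint sides. These are leaders of one kind if Step 4 shortened it, and inner sides in distinct pieces otherwise. By Lemma~\ref{lem:disjoint}, at least $k/2$ edges enter, so there are at most $2s/k$ such iterations. There are at most $\lceil|X|/k^2\rceil\le\lceil\lambda/k\rceil$ others. This proves the bound for \textsc{Absorb}.

\subsection{Initialisation}

Divide the star of dummy edges into groups of $z$ consecutive edges, with $0$ as the only portal. Every machine knows this directory. The pieces are written to the table $k$ at a time, in $O(1+n/(zk))$ rounds. This completes the proof of Theorem~\ref{thm:tree}.

\section{Batch Dynamic MST}\label{sec:batch}

\begin{theorem}\label{thm:batch}
For every $2\le k\le n$ and every vertex partition, there is a Las Vegas algorithm that maintains the exact MST under oblivious updates, in linear space w.h.p. A batch with any number of deletions and at most $\lambda$ additions at each machine takes
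\[
O\big(1+(\min\{\lambda,n\}+r)/k\big)
\]
rounds in expectation, and w.h.p.\ if $k\ge\log n$. Initialisation on any graph takes $O(n/k)$ rounds in the same sense.
\end{theorem}

We use Theorem~\ref{thm:tree} with $z=k$, together with an Euler tour of $T$. The tour starts at $0$. It has two arcs for each edge, and one token for each vertex, placed at a visit to that vertex. A vertex lies below an edge exactly when its token lies between the two arcs of that edge. The next lemma is essentially the $k$-way merging of~\cite{GL}.

\begin{lemma}\label{lem:tour}
Suppose $j$ edges of $T$ are exchanged. Given the positions of the removed arcs and of the tokens at the ends of the added edges, one can compute the positions of the new arcs, and the new position of any surviving item from its old position.
\end{lemma}
\begin{proof}
Regard the tour as cyclic. Removing an edge cuts it at the two arcs and closes each part into a cycle. Adding an edge opens two cycles just after the tokens of its endpoints, and joins them by two new arcs. Finally, rotate the token of $0$ to the front. The new tour consists of the new arcs and $O(j)$ intervals of the old tour, in an order determined by the given positions.
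\end{proof}

The table stores the position of each token. Each edge has a \emph{keeper}, the home of its least nonzero endpoint. The keeper stores the token positions of both endpoints, and the arc positions if the edge is in $T$. With every \textsc{Exchange} we broadcast the $O(k)$ positions required by Lemma~\ref{lem:tour}. Each machine then updates all the positions it stores, including those in its part of the table.

\subsection{Edge Deletions}

We handle deletions first, ignoring the added edges. Deleted non-tree edges are discarded without communication. At most $r$ deleted edges lie in $T$, and we remove them $k$ at a time as in~\cite{GL}.

Broadcast their arc positions. Each keeper now knows which of the at most $k+1$ components contains each endpoint of its edges. It contracts these components and computes a minimum spanning forest of its surviving edges, which has at most $k$ edges. By the cycle property, no other edge of this keeper is needed. Theorem~\ref{thm:now} finds the replacement edges, and \textsc{Exchange} installs them. All deletions together take $O(1+r/k)$ rounds.

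\subsection{Edge Additions}

Each machine computes a minimum spanning forest of the added edges that it keeps. This forest has at most $\min\{\lambda,n\}$ edges. We \textsc{Absorb} these forests. Only added edges enter, so $s\le r$. Finally, each machine reads the token positions for the added edges that it keeps, which are at most $\min\{2\lambda,n\}$ cells.

To initialise, start from the empty graph and treat the input as one batch, for which $r<n$. This proves Theorem~\ref{thm:batch}.

\section{Batches of Any Size}\label{sec:any}

The network carries only $O(k^2)$ words in $O(1)$ rounds. To go beyond Theorem~\ref{thm:batch}, we must therefore avoid communicating most of the additions.

\begin{theorem}\label{thm:any}
Let $\log^{16}n\le k\le n$, and assume the random vertex partition. There is a Monte Carlo algorithm with the following guarantee for every oblivious sequence of $n^{O(1)}$ batches, starting from the empty graph. W.h.p.\ it maintains the exact MST, uses $O(\mu+k+(n\log k)/k)$ words per machine, and processes each batch, whatever its size, in
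\[
O\Big(\big(1+\tfrac rk\big)\,\tfrac{\log n}{\log k}\Big)
\]
rounds. For $k\ge n^\delta$ with $\delta>0$ fixed, this is $O(1+r/k)$, and any initial graph is loaded in $O(n/k)$ rounds.
\end{theorem}

Throughout this section, $\rho=r+k$, and $q$ is the power of two in $[k^{1/8},2k^{1/8})$. We use Theorem~\ref{thm:tree} with $z=\lceil k/\log k\rceil$. No Euler tour is needed.

The only step that can err is the fingerprint test in Lemma~\ref{lem:compare}. We analyse the execution in which that test is always right. In this execution, the trees, the pieces and the sets of light edges depend only on the updates and the sampling seeds. They are independent of the partition, so we may apply Lemma~\ref{lem:conc} to the random homes.

\subsection{Names}

\begin{lemma}\label{lem:names}
Each vertex $u$ can be given a list of $O(\log k)$ words with the following property. From the list and the directory, one can compute for any $w$ a vertex $\nu(u,w)\in C(u,w)$ that depends only on $w$ and the set $C(u,w)$. W.h.p.\ the lists can be kept at the homes, using $O((n\log k)/k+k)$ words per machine and $O(1)$ rounds per \textsc{Exchange}.
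\end{lemma}
\begin{proof}
Run Kruskal's algorithm on each piece, using union by size. The representative of a vertex changes at most $\log_2(z+1)$ times. The list of a non-portal consists of its label and these changes, with the weights at which they occur. A portal needs no list. If $C(u,w)$ is outer, let $\nu(u,w)$ be its least portal. If it is inner, let $\nu(u,w)$ be the representative of $u$ after all edges lighter than $w$ have been processed.

Each piece records the homes of its vertices. The homes write this information during initialisation, in $O(n/k)$ rounds, and compute their initial lists locally. After an \textsc{Exchange}, a machine that has rebuilt a piece sends out its lists, which take $O(z\log k)=O(k)$ words. In all, $O(kz)$ vertices are affected. W.h.p.\ a machine is home to $O(z+\log n)$ of them, so it receives $O(k)$ words. The space bound holds because w.h.p.\ each machine is home to $O(n/k+\log n)$ vertices.
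\end{proof}

A non-tree edge $e=\{u,v\}$ is thus light exactly when $\nu(u,w(e))\ne\nu(v,w(e))$. Each home knows one of these two names. Dummy edges, and edges with both endpoints at one machine, can be tested locally. For the rest we use syndromes and fingerprints, as in set reconciliation~\cite{MTZ}.

\begin{lemma}\label{lem:compare}
Let $A$ be a set of real non-tree edges, where both homes of an edge know whether it is in $A$. Suppose that each machine has at most $y=O(\rho k^{-1/4})$ light edges of $A$. W.h.p., in $O(\rho/k)$ rounds and linear space, every machine learns which of its edges in $A$ are light. The machines need not know $y$.
\end{lemma}
\begin{proof}
Work modulo a sufficiently large prime $P=n^{O(1)}$. Two machines sharing $M$ edges of $A$ order them by weight and form their vectors of names, $f$ and $g$. Let $x$ be the number of nonzero entries of $f-g$.

The first machine sends a random $\beta$ and $\sum_i f_i\beta^i$. This lets the second test any guess for $f-g$ that is independent of $\beta$. A wrong guess passes with probability at most $M/P$. The first guess is zero.

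While the guesses fail, the pair runs phases with $c=1,q,q^2,\dots$, capped at $M$. In a phase, the first machine sends $\sum_i f_i\,i^j$ for $0\le j<2c$, and the second subtracts the same sums for $g$. Any set of at most $2c$ columns of this Vandermonde system is independent. So at most one vector with at most $c$ nonzero entries has these sums. That vector, if it exists, is the next guess. It is correct once $c\ge x$, and the second machine then returns the $x$ positions.

A phase is reached only if $c\le qx$. All pairs run in parallel, so a machine sends and receives $O(k+qy)$ words per phase. The cap keeps this within $O(k+\mu)$ as well. The number of phases is $\phi=O(\log_k\rho)$, which is both $O(\rho/k)$ and $O(\log n)=O(k^{1/8})$. The total time is $O(\phi+\phi qy/k)=O(\rho/k)$.
\end{proof}

\subsection{Finding light edges}

A vertex of high degree can put too many light edges on one machine for Lemma~\ref{lem:compare} to apply. We find such vertices from a subsample and broadcast their lists.

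\begin{lemma}\label{lem:find}
Let $R$ be a set of edges, independent of the partition, where the homes of an edge know whether it is in $R$. Suppose that the set $X$ of light edges in $R$ has size $O(\rho k^{1/4})$. W.h.p., in $O(\rho/k)$ rounds, each edge of $X$ is identified and assigned to one of its homes, with $O(\rho)$ edges assigned to each machine.
\end{lemma}
\begin{proof}
Dummy edges are tested locally and assigned to their nonzero endpoints. For real edges, we proceed as follows.

\begin{enumerate}
\item Subsample $R$ at rate $\Theta(k^{-1/2})$ with a fresh hash function. W.h.p.\ the subsample contains $O(|X|/\sqrt k+\log n)=O(\rho k^{-1/4})$ light edges in total. Find them by Lemma~\ref{lem:compare}, and call their endpoints \emph{announced}. By Lemma~\ref{lem:conc}, w.h.p.\ every other vertex of $V$ has degree $O(\sqrt k\log n)$ in $X$.

\item Broadcast the announced vertices and their lists, which take $O(\rho)$ words in total. On receiving the list of $u$, a machine tests its own edges to $u$, marks them, and discards the list. A light edge with exactly one announced endpoint is assigned to its other endpoint.

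\item A light edge with two announced endpoints is now known to both homes. Broadcast the degrees of the announced vertices in the graph formed by these edges. Assign each edge to its endpoint of smaller degree, breaking ties by identifier. A vertex that receives $j$ edges has $j$ neighbours of degree at least $j$, so $j\le\sqrt{2|X|}$.

\item Consider the edges of $R$ with no announced endpoint. Apply Lemma~\ref{lem:conc} to the random homes, with the degree bound of Step 1. W.h.p.\ the number of light edges of this kind at each machine is
\[
O(|X|/k+\sqrt k\log^2n)=O(\rho k^{-3/4}+k^{5/8})=O(\rho k^{-1/4}).
\]
Find them by Lemma~\ref{lem:compare}, and assign each to its least endpoint.
\end{enumerate}

This assignment to vertices is independent of the partition. It gives each vertex at most $d=O(\sqrt k\log n+\sqrt{|X|})$ edges. So w.h.p.\ a machine receives
\[
O(|X|/k+d\log n)=O(\rho+k^{5/8}+\sqrt\rho\,k^{3/16})=O(\rho)
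\]
edges.
\end{proof}

\subsection{Sampling}

Let $E$ be the edge set after the batch, including the dummy edges. We first obtain some spanning tree $T_0\subseteq E$. Replace each deleted tree edge by the dummy edge to its lower endpoint. Do this $k$ edges at a time in weight order, using \textsc{Compress} to find the lower endpoints and \textsc{Exchange} to make the changes. This takes $O(\rho/k)$ rounds.

Every edge common to the old tree and $\MST(E)$ is still in $T_0$. Hence the forest $F_0=T_0\cap\MST(E)$ has at most $r+1$ components. Moreover, $F_0\subseteq\MST(J)$ whenever $T_0\subseteq J\subseteq E$.

Let $\ell=\lceil\log_2(n+1)\rceil$. A \emph{$p$-sample} is a union $R=R^1\cup\dots\cup R^\ell$, where each $R^j$ selects the edges of $E$ with probability $p$ using its own hash function. The seeds take $O(\log^2n)$ words and are broadcast in $O(1)$ rounds. The next lemma is the sampling lemma of~\cite{KKT}, applied with $F_0$ contracted. The algorithm does not need to know $F_0$.

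\begin{lemma}\label{lem:sample}
For a $p$-sample $R$, the following holds w.h.p. For every $J$ with $T_0\cup R\subseteq J\subseteq E$, only $O((r+1)\log n/p)$ edges of $E$ are light with respect to $\MST(J)$.
\end{lemma}
\begin{proof}
We grow a forest from $F_0$, along with a set $I$ that is initially empty. In phase $j$, if the forest is not yet connected, each component lists the edges of $E\setminus I$ that leave it, in weight order. It selects the first one that lies in $T_0\cup R^j$. Such an edge exists because $T_0$ is spanning and avoids $I$. The selected edges join the forest, and the edges passed over join $I$.

The lists of phase $j$ are independent of $R^j$. So w.h.p.\ each component passes over $O(\log n/p)$ edges. The number of components at least halves in each phase. Hence $\ell$ phases suffice, and $|I|=O((r+1)\log n/p)$.

A selected edge never joins $I$: in its own phase it lies in $T_0\cup R^j$, and afterwards it is internal to a component. So, for the final $I$, each selected edge is the lightest edge of $E\setminus I$ across a cut. Also $F_0\subseteq\MST(E\setminus I)$. The final tree is therefore $\MST(E\setminus I)$, and it is contained in $J$.

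No edge of $J$ is light with respect to $\MST(J)$. An edge outside $J\cup I$ has its endpoints joined by lighter edges of $\MST(E\setminus I)\subseteq J$, so it is not light either. Thus all light edges lie in $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $L=\lceil\log_q n^2\rceil=O(\log n/\log k)$ and $p_t=q^{t-L}$. In stage $t=1,\dots,L$, draw a fresh $p_t$-sample $R_t$. Find the set $X_t$ of its light edges by Lemma~\ref{lem:find}, and \textsc{Absorb} them. The tree after stage $t$ is
\[
T_t=\MST(T_0\cup R_1\cup\dots\cup R_t).
\]
Since $p_L=1$, the last tree is $\MST(E)$.

Before stage $t$, the number of light edges in $E$ is $O((r+1)q\log n/p_t)$. For $t>1$ this is Lemma~\ref{lem:sample}, and for $t=1$ it holds because $|E|\le n^2\le q/p_1$. The sample $R_t$ is independent of these edges. Applying Lemma~\ref{lem:conc} to each of its $\ell$ parts gives, w.h.p.,
\[
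|X_t|=O((r+1)q\log^2n)=O(\rho k^{1/4}).
\]
So Lemma~\ref{lem:find} applies, and \textsc{Absorb} is called with $\lambda=O(\rho)$. Both $T_{t-1}$ and $T_t$ contain $F_0$, so $s\le r$. Each stage therefore takes $O(\rho/k)$ rounds.

Every machine sees all exchanges, so it knows which of its edges are in the tree. Edges are assigned only to their own homes, so $\lambda\le\mu$. The space bound now follows from Theorem~\ref{thm:tree} and Lemmas~\ref{lem:names} and~\ref{lem:compare}. A union bound over the polynomially many steps completes the proof.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. Let $k\ge8$, let $1\le s\le n^{1-\epsilon}$, and let $n$ be sufficiently large. There are a graph and a distribution on batches of $s$ deletions, each with $r=2s$, for which the following holds under the random vertex partition. Any algorithm that finishes correctly within $t$ rounds with probability at least $2/3$ has $t=\Omega(\epsilon s/k)$. This holds even with unlimited space, unlimited preprocessing and shared randomness.
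\end{theorem}

We use a graph with two hubs, as do the lower bounds in~\cite{KNPR,GL}. By choosing a sparse set of changes, we make each change carry $\Omega(\epsilon\log n)$ bits.

\begin{proof}
Take vertices $c,c'$ and $s$ groups of $g=\lfloor(n-2)/s\rfloor$ further vertices, leaving any others isolated. The edge $\{c,c'\}$ has weight $0$. Each group vertex is joined to $c'$ with weight $1$ and to $c$ with weight $2$. The batch chooses a uniformly random vertex $v$ in each group and deletes $\{c',v\}$. Then $\{c,v\}$ enters the MST, so the home $Q$ of $c$ must learn every chosen vertex.

Consider three bad events.
\begin{itemize}
\item The vertex $c'$ lives on $Q$. This has probability at most $1/8$.
\item More than half of some group lives on $Q$. This has probability $o(1)$ by a Chernoff bound, since $g=\Omega(n^\epsilon)$.
\item More than $s/2$ of the chosen vertices live on $Q$. This has probability at most $1/4$ by Markov's inequality.
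\end{itemize}

Condition on the partition, the coins, and the set of chosen vertices that live on $Q$, with no bad event occurring. The initial view of $Q$ is now fixed. The batch is uniform over at least $(g/2)^{s/2}$ possibilities, and each requires a different output from $Q$. In $t$ rounds, $Q$ can receive only $2^{O(tk\log n)}$ different transcripts. Hence
\[
2/3\le 3/8+o(1)+2^{O(tk\log n)}(g/2)^{-s/2},
\]
which gives $t=\Omega(\epsilon s/k)$.
\end{proof}

\section{MPC Model}

An MPC round can move the entire graph, so sampling is unnecessary. However, the skeleton may no longer fit on one machine, and we must decompose it recursively.

\begin{theorem}\label{thm:mpc}
In the MPC model with $S=\Theta(n^\alpha)$ and linear total space, a deterministic algorithm maintains the exact MST, starting from the empty graph. It processes a batch of any size in $O(1+r/S)$ rounds, where the constant depends on $\alpha$.
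\end{theorem}

Sorting and prefix sums take $O(1)$ deterministic rounds in this model~\cite{Goo,GSZ}. Hence so does a step in which every machine looks up $O(S)$ records, and in particular a broadcast of $O(S)$ words. Between batches we store only the edges and the Euler tour of Section~\ref{sec:batch}.

By Lemma~\ref{lem:tour}, $O(S)$ edges can be exchanged in $O(1)$ rounds. To compress onto a set $Z$ of $O(S)$ vertices, broadcast their positions. The vertices of $Z$ below a tree edge form an interval of $Z$ in tour order. Edges with the same nonempty interval form one compressed path, and the nesting of these intervals gives the shape of $T[Z]$. Sorting finds the heaviest edge of each path.

\begin{lemma}\label{lem:levels}
Given the Euler tour of a tree with $N>S$ edges, one can compute in $O(1)$ rounds a decomposition into pieces of at most $S$ edges with $O(N/S)$ portals, together with the skeleton and its Euler tour.
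\end{lemma}
\begin{proof}
Cut the sequence of arcs into blocks of at most $S$ arcs. Take as portals the starting vertex and the shallowest vertex of each block; these are found locally from the directions of the arcs. The lowest common ancestor of two visited vertices is the shallowest vertex visited between them. So the portals are exactly the pairwise lowest common ancestors of the starting vertices, and this set is closed under lowest common ancestors. Each component left by removing the portals is therefore adjacent to at most two of them.

Now cut the tour at every visit to a portal, obtaining runs of at most $S$ arcs. A run that returns to its starting portal covers a piece with one portal. A run from $a$ to $b\ne a$, together with the unique run from $b$ to $a$, covers a piece with two portals. Sorting brings these pairs together. The runs with distinct ends, in their original order, form the tour of the skeleton.
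\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mpc}]
Replace the deleted tree edges by dummy edges, $S$ at a time, to obtain $T_0$ as in Section~\ref{sec:any}. We absorb $E\setminus T_0$, of which at most $r$ edges enter. In each iteration, the window initially consists of all unprocessed edges.

Apply Lemma~\ref{lem:levels} to $T$, then to its skeleton, and so on. After $O(1/\alpha)$ levels, the tree has at most $S$ edges, and we treat it as one piece without portals. A linear number of queries, each about a single piece, can be answered in $O(1)$ rounds. To do so, sort the queries with the pieces, and let each machine fetch the at most two pieces that it holds only in part.

For each endpoint $u$ of a window edge of weight $w$, start at the lowest level. While the current component $C(u,w)$ contains a portal, replace $u$ by $a(u)$ and move up a level. The process stops at the last level whose tree meets the original component. At that level the component is an interval in the order of one piece. An edge is light exactly when its two ends get different triples (level, piece, interval).

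Define leaders as in Lemma~\ref{lem:leader}, with levels in the role of kinds. By~\eqref{eq:nest}, the same argument shows that each side contains its leader, and that distinct leaders of one level are disjoint. To find the leaders, attach to each position of each piece the first side whose interval begins there. Finding a leader is then a query about a single piece.

If there are more than $S$ leaders, drop from the window all edges heavier than the edge of the $S$th. Then perform Step 5 of \textsc{Absorb}, using the MPC version of Theorem~\ref{thm:now}. If the window was shortened, some level has $\Omega(\alpha S)$ disjoint leaders. By Lemma~\ref{lem:disjoint}, $\Omega(\alpha S)$ edges then enter permanently. Otherwise all edges have been processed. So there are $O(1+r/S)$ iterations, each of $O(1)$ rounds.
\end{proof}

\section{Conclusion}

For $k\ge n^\delta$, under the random vertex partition and oblivious updates, a cluster can update its MST in $O(1+r/k)$ rounds however large the batch is. For $r\le n^{1-\epsilon}$ this is optimal in the worst case. The corresponding MPC bound, $O(1+r/S)$, is achieved deterministically.

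Three questions remain. Can batches of unbounded size be handled in linear space on graphs of average degree $o(\log k)$? Is the factor $\log n/\log k$ necessary for small $k$? And how large a batch can a deterministic $k$-machine algorithm process in $O(1)$ rounds when $r=O(k)$?

\end{document}
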